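\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Position Constrained Adaptive Control of Rigid Manipulators under a Known Delay of Any Length:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tracking with prescribed joint error bounds for a fully actuated rigid revolute manipulator whose feedback loop contains a known delay $h$ of any length. The unknown parameters and the initial state lie in a known compact set, and no torque limit is imposed. In the absence of disturbances, we prove that the bounds can be enforced for all time if and only if one open loop torque enforces them on $[0,h]$ for every member of that set. When this condition holds, a desired model based adaptive controller enforces the bounds with bounded torque and makes the error vanish from a time arbitrarily close to $h$. The bounds persist under sufficiently small disturbances and noise, and delayed position measurements suffice.
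\end{abstract}

\section{Introduction}

A barrier controller keeps the tracking error inside prescribed bounds by reacting strongly when the error approaches them. This presumes that the controller sees the present error and acts at once. When the loop contains a delay, the reaction may come too late. Prediction is the usual remedy, but it requires the model, which an adaptive controller does not have. It is then unclear which error bounds can be guaranteed at all.

Without delay the problem is well understood. Gul, Zergeroglu, Tatlicioglu and Kilinc \cite{gul20} combined desired model compensation \cite{sadegh} with barrier Lyapunov functions \cite{tee}. Their theorem gives asymptotic tracking within constant error bounds under parametric uncertainty, using the exact present state and a sufficiently large damping gain. A semi-global version without velocity measurements followed in \cite{gul21}. Designs that need no regressor achieve asymptotic tracking \cite{verginis} or use positions only \cite{gkesoulis}.

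With delay, prescribed error bounds were studied in \cite{liberzon,bikas,berger}. The result of Berger, Bikas, Hachmeister and Rovithakis \cite{berger} needs no regressor and covers any relative degree. However, it requires a small delay and a drift of linear growth, which excludes Coriolis forces, and it shifts the prescribed envelope by a delay dependent term. For uncertain manipulators, \cite{sharma} obtains semi-global ultimate boundedness under delay dependent gain conditions. Predictor feedback \cite{krstic} handles long delays and can enforce constraints \cite{molnar}, but it relies on a plant model. The closest safe adaptive designs for long delays treat nonlinear plants in which the unknown is the delay \cite{zhao24}, or linear plants \cite{zhao26}.

This paper extends the theorem of \cite{gul20} to known delays of any length and determines exactly when the extension is possible. The parameters are assumed to lie in a known compact set, and the torque is bounded but has no prescribed limit. The results are as follows.
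\begin{itemize}
\item For analytic time-invariant models, which include all rigid revolute manipulators, the error bounds can be enforced forever if and only if they can be enforced in open loop on $[0,h]$ (Theorem~\ref{T2}). Positions alone suffice (Corollary~\ref{C2}).
\item Without analyticity, probing or any condition on the initial state, the undisturbed closed loop still tracks exactly after a finite time. After start-up, each uncertain parameter costs at most about $h$ units of time with nonzero error (Theorem~\ref{T1}). This cost is optimal when time dependent loads are allowed (Proposition~\ref{S}).
\item For sufficiently short delays and exact measurements, constant bounds are enforced without analyticity and under bounded disturbances of any given size (Corollary~\ref{C1}). The case $h=0$ gives the conclusions of \cite{gul20}, with finite time convergence.
\end{itemize}
To our knowledge, no earlier result gives a necessary and sufficient condition for this problem.

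Several ingredients are borrowed. Regression without accelerations is classical \cite{slotine}. Finite time identification from past data, with a number of corrections limited by the number of parameters, appears in \cite{karafyllis}. Bounding the mistakes of a controller that uses data consistent models is the approach of \cite{ho}, and our counting argument is related to the eluder dimension \cite{russo}. Lemma~\ref{L2} is an explicit instance of Sussmann's principle that analytic systems have universal inputs \cite{sussmann}. The obstruction caused by the initial delay interval is noted in \cite[Remark~4]{berger}; we show that, in our setting, it is the only one for rigid manipulators. The proofs below do not rely on these references.

\section{Robot Model and Properties}

We first fix the class of plants. An $n$ joint manipulator is described by
\begin{equation}
M(q)\ddot q+C(q,\dot q)\dot q+G(t,q)+F\dot q=\tau+d. \label{model}
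\end{equation}
Here $M$ is the inertia matrix, $C$ is the centripetal Coriolis matrix, $G$ collects gravity and loads, $F$ is the viscous friction matrix, $\tau$ is the torque acting on the joints, and $d$ is a disturbance. The state is $x=(q,\dot q)$, and $\|\dot q\|$ is called its speed. Norms are Euclidean or induced.

\begin{property}\label{P1}
There are known maps $M_\vartheta,C_\vartheta,G_\vartheta,F_\vartheta$, linear in $\vartheta\in\R^p$, which give \eqref{model} for an unknown $\vartheta=\theta$ in a known compact set $\Theta$. The matrix $M_\vartheta$ is symmetric and $C_\vartheta$ is formed from its Christoffel symbols, so that $\dot M_\vartheta=C_\vartheta+C_\vartheta^T$. We write
\[
Y(t,q,\dot q,\ddot q)\vartheta\triangleq M_\vartheta\ddot q+C_\vartheta\dot q+G_\vartheta+F_\vartheta\dot q .
\]
The number of uncertain parameters is $p_0\triangleq\dim\operatorname{span}(\Theta-\Theta)\le p$.
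\end{property}

\begin{property}\label{P2}
There are $m_1,m_2>0$ with $m_1I_n\le M_\vartheta(q)\le m_2I_n$ for all $q$ and all $\vartheta\in\Theta$. For these $\vartheta$, the constant matrix $F_\vartheta$ is positive semidefinite.
\end{property}

\begin{property}\label{P3}
The map $M_\vartheta$ is $C^2$, and $G_\vartheta$ is continuous and $C^1$ in $q$. For some $\zeta>0$, the norms of $M_\vartheta$, its first two derivatives, $G_\vartheta$, $\partial G_\vartheta/\partial q$ and $F_\vartheta$ are everywhere at most $\zeta\|\vartheta\|$.
\end{property}

The last property is used only where it is mentioned.

\begin{property}\label{P4}
The map $G_\vartheta$ does not depend on $t$, both $M_\vartheta$ and $G_\vartheta$ are real analytic on $\R^n$, and $Y\vartheta\equiv0$ only for $\vartheta=0$.
\end{property}

For a rigid revolute manipulator, the entries of $M_\vartheta$ and $G_\vartheta$ are trigonometric polynomials. All four properties therefore hold once redundant parameters are removed and $\Theta$ is a compact set of physically admissible values. Knowledge of $\Theta$ takes the place of the known bounding constants of \cite{gul20}. By \emph{model $\vartheta$ with input $u$} we mean the equation $Y(t,q,\dot q,\ddot q)\vartheta=u$.

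\section{Control Problem and Error System Development}

This section states the objective and derives the estimates used later. The desired trajectory $q_d$ is known in advance, is $C^2$, and is bounded together with $\dot q_d$ and $\ddot q_d$. Put
\[
x_d\triangleq(q_d,\dot q_d),\qquad e\triangleq q_d-q,\qquad z\triangleq(e,\dot e)=x_d-x .
\]
We wish to drive $z$ to zero with bounded signals, while
\begin{equation}
|e_i(t)|<\Delta_i(t),\qquad i=1,\dots,n. \label{obj}
\end{equation}
The prescribed functions $\Delta_i$ are continuous on $[0,\infty)$ and have positive infima. In \cite{gul20} they are constant.

The measurement is $y(s)=x(s)+\nu(s)$ for $s\ge0$. The signals $d$ and $\nu$ are measurable, and $\delta\ge0$ denotes a common bound on their norms, which the controller does not know. A \emph{controller with delay $h\ge0$} is any deterministic rule that produces a locally integrable torque such that
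\begin{equation}
\tau(t)\ \text{ depends on the measurements only through }\ \{y(s):0\le s\le t-h\}. \label{info}
\end{equation}
This covers a known command delay and a known measurement delay with sum $h$, where $t=0$ is the instant at which the first command reaches the joints and measurement begins. Smaller or varying measurement delays are reduced to this case by buffering time stamped data.

To avoid accelerations, define matrices $P$ and $H$ by $P(x)\vartheta=M_\vartheta\dot q$ and $H(t,x)\vartheta=C_\vartheta^T\dot q-G_\vartheta-F_\vartheta\dot q$, and let
\begin{equation}
\Phi_x(s,t)\triangleq P(x(t))-P(x(s))-\int_s^tH(\sigma,x(\sigma))\,d\sigma. \label{Phi}
\end{equation}
The matrix $\Phi_y$ is obtained by putting $y$ in place of $x$. By Property~\ref{P3}, $P$ and $H$ are bounded and Lipschitz in $x$ on every set of bounded speed, uniformly in $t$. By Property~\ref{P1}, $\Phi_x(s,t)=\int_s^tY\,d\sigma$. Hence, along \eqref{model},
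\begin{equation}
\Phi_x(s,t)\theta=\int_s^t(\tau+d)\,d\sigma. \label{reg}
\end{equation}

\begin{lemma}\label{L1}
Let Properties \ref{P1}--\ref{P3} hold, let $\vartheta\in\Theta$, and let $u$ be locally integrable.
\begin{enumerate}
\item[(a)] Solutions of model $\vartheta$ with input $u$ exist for all later times. With $\bar g=\zeta\max_\Theta\|\vartheta\|$ and $s\le t$,
\[
\sqrt{m_1}\,\|\dot q(t)\|\le\sqrt{m_2}\,\|\dot q(s)\|+\frac1{\sqrt{m_1}}\int_s^t(\|u\|+\bar g)\,d\sigma .
\]
\item[(b)] Let $\xi$ be the state of such a solution on $I=[s,s+\ell]$, and let $x=(q,\dot q)$ be any absolutely continuous curve on $I$. If both have speed at most $V$, then
\[
\max_I\|x-\xi\|\le c(V,\ell)\Big(\|x(s)-\xi(s)\|+\max_{t\in I}\Big\|\Phi_x(s,t)\vartheta-\int_s^tu\,d\sigma\Big\|\Big).
\]
\item[(c)] On a fixed finite interval, the solution in the supremum norm is a Lipschitz function of the parameter in $\Theta$, the initial state and the input in $\mathcal L_1$, on bounded sets of these data.
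\end{enumerate}
\end{lemma}

\begin{proof}
(a) The energy $\mathcal E=\frac12\dot q^TM_\vartheta\dot q$ satisfies
\[
\dot{\mathcal E}=\dot q^T(u-G_\vartheta-F_\vartheta\dot q)\le\sqrt{2\mathcal E/m_1}\,(\|u\|+\bar g).
\]
Integration gives the bound, which excludes finite escape.

(b) Use the coordinates $(q,\pi)$ with $\pi=M_\vartheta(q)\dot q$. Both curves satisfy
\[
\dot q=M_\vartheta^{-1}\pi,\qquad \pi(t)=\pi(s)+\int_s^t(H\vartheta+u)\,d\sigma+w(t),
\]
where $w=0$ for $\xi$, and $w(t)=\Phi_x(s,t)\vartheta-\int_s^tu\,d\sigma$ for $x$. On the convex set $\|\pi\|\le m_2V$, the maps $M_\vartheta^{-1}\pi$ and $H\vartheta$ are Lipschitz and the coordinate change is bi-Lipschitz, uniformly in $t$ and $\vartheta$. Subtraction removes $u$, and Gronwall's inequality gives the claim.

(c) If $x$ solves model $\vartheta'$ with input $u'$, then $w(t)=\Phi_x(s,t)(\vartheta-\vartheta')+\int_s^t(u'-u)\,d\sigma$. Now apply (a) and (b).
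\end{proof}

\section{Control Design}

The controller repeatedly fits a model, predicts the present state, and applies desired model compensation along a path that leads back to $q_d$. Choose a period $T>0$ and set
\[
L\triangleq h+T,\qquad t_k\triangleq h+kT,\qquad k\ge1 .
\]
On $[0,t_1)$ apply a bounded, piecewise continuous start-up torque $\tau=u_0$. At time $t_k$ the record of $y$ on $[0,kT]$ is available, and three steps are carried out.

\emph{Estimation.} Choose any minimizer $\hat\theta_k$ over $\Theta$ of
\begin{equation}
J_k(\vartheta)\triangleq\sup\Big\{\Big\|\Phi_y(s,t)\vartheta-\int_s^t\tau\,d\sigma\Big\|:\ 0\le s\le t\le kT,\ t-s\le L\Big\}. \label{fit}
\end{equation}
The function $J_k$ is finite and convex on $\R^p$, so a minimizer exists. The problem is convex if $\Theta$ is.

\emph{Prediction.} Let $\xi_k$ be the state of model $\hat\theta_k$ with input $\tau$ and $\xi_k(kT)=y(kT)$. The predicted position and velocity errors are
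\begin{equation}
(a_k,b_k)\triangleq x_d(t_k)-\xi_k(t_k). \label{pred}
\end{equation}

\emph{Compensation.} Define the planned error and the planned path by
\begin{equation}
\varepsilon_k(t_k+\sigma T)\triangleq(1-\sigma)^2\big[(1+2\sigma)a_k+\sigma Tb_k\big],\quad 0\le\sigma\le1,\qquad q_k^*\triangleq q_d-\varepsilon_k, \label{plan}
\end{equation}
and apply
\begin{equation}
\tau=Y(t,q_k^*,\dot q_k^*,\ddot q_k^*)\,\hat\theta_k\qquad\text{on }[t_k,t_{k+1}). \label{tau}
\end{equation}

This rule satisfies \eqref{info}. By Lemma~\ref{L1}(a), the closed loop is defined on $[0,\infty)$. The pair $(\varepsilon_k,\dot\varepsilon_k)$ equals $(a_k,b_k)$ at $t_k$ and vanishes at $t_{k+1}$. Continue $\xi_k$ with the input $\tau$ over
\[
I_k\triangleq[kT,t_{k+1}],
\]
an interval of length $L$. By uniqueness, $\xi_k=(q_k^*,\dot q_k^*)$ on $[t_k,t_{k+1}]$. The closed loop error system is therefore
\begin{equation}
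\begin{aligned}
z&=(\varepsilon_k,\dot\varepsilon_k)+\xi_k-x &&\text{on }[t_k,t_{k+1}],\ k\ge1,\\
(a_k,b_k)&=\xi_{k-1}(t_k)-\xi_k(t_k) &&\text{for }k\ge2 .
\end{aligned} \label{closed}
\end{equation}
The effect of the estimation error $\tilde\theta_k\triangleq\theta-\hat\theta_k$ is measured by
\[
\rho_k\triangleq\max_{t\in I_k}\|\Phi_x(kT,t)\tilde\theta_k\| .
\]

\section{Stability Analysis}

We begin with what holds for every start-up torque, including $u_0=0$. We then choose $u_0$ so that \eqref{obj} is never violated, and close with examples that show the limits of both results.

\begin{theorem}\label{T1}
Let Properties \ref{P1}--\ref{P3} hold, and fix $h\ge0$, $T>0$ and $R>0$. There are positive constants $\delta^*$, $B$ and $c$ such that, whenever $\theta\in\Theta$, $\|z(0)\|\le R$, $\sup\|u_0\|\le R$ and $\delta\le\delta^*$, the controller \eqref{fit}--\eqref{tau} gives:
\begin{enumerate}
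\item[(i)] $\|z(t)\|\le B$ and $\|\tau(t)\|\le B$ for all $t\ge0$;
\item[(ii)] $\|z(t)\|\le c\,\delta^{1/(p_0+1)}$ for all $t\ge h+2T$ outside at most $p_0$ intervals, each of length at most $h+3T$;
\item[(iii)] $\limsup_{t\to\infty}\|z(t)\|\le c\,\delta$.
\end{enumerate}
The constants depend only on $h,T,R,n,\Theta,m_1,m_2,\zeta$ and bounds for $\dot q_d$ and $\ddot q_d$. The controller does not depend on $R$. Thus, for $\delta=0$, the error vanishes after a finite time from every initial state.
\end{theorem}

\begin{proof}
Assume $\delta\le1$. All constants below depend only on the listed data.

\emph{Step 1: growth over one period.} Let $E_k$ be the supremum of $\max\{\|z\|,\|\tau\|\}$ over $[0,t_k)$. The curve $\xi_k$ starts within $E_k+1$ of $x_d(kT)$, and its input before $t_k$ is bounded by $E_k$. Lemma~\ref{L1}(a) bounds its speed, and hence $(a_k,b_k)$, in terms of $E_k$. Then \eqref{plan}, \eqref{tau} and Property~\ref{P3} bound $\tau$ on $[t_k,t_{k+1})$, and Lemma~\ref{L1}(a) bounds the speed of $x$ and the error $z$ there. So there is a nondecreasing function $\Psi$, independent of $k$ and with $\Psi(E)\ge E$, such that $\Psi(E_k)$ bounds $E_{k+1}$, the speed of $x$ on $[0,t_{k+1}]$, and the speed of $\xi_k$ on $I_k$.

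By Lemma~\ref{L1}(a), $E_1$ is bounded by a constant. In view of \eqref{plan}--\eqref{closed}, we can choose a constant $B_0\ge E_1$ such that
\begin{equation}
\|(a_k,b_k)\|\le2\ \text{ and }\ \max_{I_k}\|x-\xi_k\|\le1
\quad\Longrightarrow\quad E_{k+1}\le\max\{E_k,B_0\}. \label{calm}
\end{equation}
Put $N=\lceil L/T\rceil$ and $r=p_0(N+1)+1$. Let $B=\Psi^r(B_0)$, where $\Psi^r$ is the $r$-fold iterate.

\emph{Step 2: estimates while $E_k\le B$.} In this case the speeds named in Step~1 are at most $\Psi(B)$. Hence there is $c_0$ such that $\|\Phi_x(s,t)\|\le c_0$ and $\|\Phi_y(s,t)-\Phi_x(s,t)\|\le c_0\delta$ whenever $0\le s\le t\le t_{k+1}$ and $t-s\le L$. By \eqref{reg},
\[
J_k(\hat\theta_k)\le J_k(\theta)\le(L+c_0\|\theta\|)\delta .
\]
For the pairs $(s,t)$ in \eqref{fit} we have $\|\Phi_y(s,t)\tilde\theta_k\|\le2J_k(\theta)$. Therefore, for a constant $\kappa>0$,
\begin{equation}
\|\Phi_x(s,t)\tilde\theta_k\|\le\kappa\delta\qquad(0\le s\le t\le kT,\ t-s\le L). \label{past}
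\end{equation}
Also $\Phi_x(kT,t)\hat\theta_k-\int_{kT}^t\tau\,d\sigma=\int_{kT}^td(\sigma)\,d\sigma-\Phi_x(kT,t)\tilde\theta_k$. Lemma~\ref{L1}(b) thus gives a constant $c_1$ with
\begin{equation}
\max_{I_k}\|x-\xi_k\|\le c_1(\rho_k+\delta). \label{track}
\end{equation}
Define
\[
\Lambda=1+c_0\operatorname{diam}\Theta,\qquad \omega=\big((p_0+1)!\,\kappa\Lambda^{p_0}\delta\big)^{1/(p_0+1)} .
\]
Choose $\delta^*\in(0,1]$ so that $c_1(\omega+\delta)\le1$ for all $\delta\le\delta^*$. Call $k$ a \emph{miss} if $\rho_k>\omega$.

\emph{Step 3: counting the misses.} Suppose $E_K\le B$, so that Step~2 applies to every $k\le K$. We claim that there are no misses $k_0<\dots<k_{p_0}\le K$ whose consecutive gaps are all at least $N$.

For each $k$, choose $s_k\in I_k$ and a unit vector $v_k$ such that the row $\varphi_k=v_k^T\Phi_x(kT,s_k)$ satisfies $\varphi_k\tilde\theta_k=\rho_k$. If the claim fails, consider the square matrix
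\[
\Gamma_{ij}=\varphi_{k_i}\tilde\theta_{k_j},\qquad 0\le i,j\le p_0 .
\]
It is singular, because the $p_0+1$ vectors $\tilde\theta_{k_j}$ lie in a space of dimension $p_0$. Its diagonal entries exceed $\omega$, and all entries have modulus at most $\Lambda$. For $i<j$ we have $I_{k_i}\subset[0,k_jT]$, so \eqref{past} gives $|\Gamma_{ij}|\le\kappa\delta$. Every term of the determinant other than the diagonal product contains an entry with $i<j$. Hence
\[
\det\Gamma>\omega^{p_0+1}-(p_0+1)!\,\kappa\delta\Lambda^{p_0}=0 ,
\]
a contradiction. The argument includes the case $\delta=0$.

Now start a block of $N$ consecutive indices at the first miss, another at the first miss not yet covered, and so on. By the claim, at most $p_0$ blocks cover all misses up to $K$. Call $k$ \emph{regular} if $k\ge2$ and neither $k-1$ nor $k$ is a miss. Apart from $k=1$, the irregular indices up to $K$ lie in at most $p_0$ blocks of $N+1$ consecutive indices. In total there are at most $r$ irregular indices up to $K$.

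\emph{Step 4: boundedness.} We prove $E_K\le B$ by induction. It holds for $K=1$. Assume it for $K$. If $k\le K$ is regular, then \eqref{track} and \eqref{closed} verify the premise of \eqref{calm}, so $\max\{E_k,B_0\}$ does not increase at step $k$. At an irregular step it increases at most to its image under $\Psi$. Thus $E_{K+1}\le\Psi^r(B_0)=B$. This proves (i), and Steps~2 and~3 now hold for all indices.

\emph{Step 5: accuracy.} From \eqref{plan}, \eqref{closed} and \eqref{track},
\begin{equation}
\max_{[t_k,t_{k+1}]}\|z\|\le c_2(\rho_{k-1}+\rho_k+\delta),\qquad k\ge2. \label{err}
\end{equation}
For regular $k$ the right side is at most $c_2(2\omega+\delta)$. A block of $N+1$ indices occupies a time $(N+1)T\le h+3T$. This proves (ii).

For (iii), choose a subsequence $k_j$ with gaps at least $N$, along which $\rho_k$ tends to its upper limit and the bounded rows $\varphi_k$ converge. By \eqref{past},
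\[
\rho_{k_{j+1}}=\varphi_{k_{j+1}}\tilde\theta_{k_{j+1}}\le\kappa\delta+\|\varphi_{k_{j+1}}-\varphi_{k_j}\|\operatorname{diam}\Theta .
\]
Hence $\limsup\rho_k\le\kappa\delta$, and \eqref{err} gives (iii).
\end{proof}

The constants in Theorem~\ref{T1} depend on the model only through its bounds. This allows a scaling argument for short delays.

\begin{corollary}\label{C1}
Let Properties \ref{P1}--\ref{P3} hold, let the $\Delta_i$ be constant, and let $\nu=0$. Given $R,\mu,D>0$, there is $T^*>0$ with the following property. For $0<T\le T^*$ and $h\le T$, a controller with delay $h$ keeps $z$ and $\tau$ bounded and enforces \eqref{obj} for all $t\ge0$, whenever
\[
\theta\in\Theta,\qquad |e_i(0)|\le\Delta_i-\mu,\qquad\|\dot e(0)\|\le R,\qquad\sup\|d\|\le D .
\]
Moreover $\limsup_{t\to\infty}\|e\|\le cDT^2$, with $c$ independent of $D$ and $T$. If $d=0$, then $z$ vanishes after a finite time.
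\end{corollary}

\begin{proof}
Fix a smooth $\lambda:[0,\infty)\to[0,1]$ with $\lambda(0)=1$, $\dot\lambda(0)=0$ and $\lambda=0$ on $[1,\infty)$. Run \eqref{fit}--\eqref{tau} with period $T\le1$, with the delay padded to $T$, with $u_0=0$, and with the reference $q_r=q_d-\lambda e(0)$. The value $e(0)$ is available before the reference is first used.

In the variables $s=t/T$ and $Q=q/T$, with primes denoting $d/ds$, the plant is
\[
M(TQ)Q''+TC(TQ,Q')Q'+TG(Ts,TQ)+TFQ'=T\tau+Td .
\]
This family has Properties \ref{P1}--\ref{P3} with the same $\Theta,m_1,m_2,\zeta$. The first two derivatives of the scaled reference are $\dot q_r$ and $T\ddot q_r$, which are uniformly bounded. The scaled initial error is $(0,\dot e(0))$. The quantities $\Phi$ and $J_k$ are unchanged, and the controller becomes \eqref{fit}--\eqref{tau} with delay and period equal to one.

Theorem~\ref{T1} therefore applies with $\delta^*,B,c$ independent of $T$ and $D$, provided that $TD\le\delta^*$. Part (i) gives $\|q_r-q\|\le BT$, so $|e_i|\le\Delta_i-\mu+BT<\Delta_i$ for $T<\mu/B$. Parts (iii) and (ii) give the remaining claims.
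\end{proof}

When $h=0$, the initial state is measured at once and $T$ can be selected from it. Corollary~\ref{C1} then gives the conclusions of \cite{gul20} for every initial state with $|e_i(0)|<\Delta_i$.

For long delays a single miss may violate \eqref{obj}. The next lemma shows that, for an analytic model, an arbitrarily short and small probe reveals all parameters, including those that matter only in distant configurations. From now on, $\K\subset\Theta\times\R^{2n}$ is a known nonempty compact set containing $(\theta,x(0))$.

\begin{lemma}\label{L2}
Let Properties \ref{P1}--\ref{P4} hold. For all $T,\eta>0$ and every continuous $u:[0,T]\to\R^n$, there are constants $\gamma,\delta_1>0$ and a step function $w$, with finitely many jumps and $\sup\|w\|\le\eta$, such that $\tau=u+w$ gives
\begin{equation}
\max_{0\le t\le T}\|\Phi_x(0,t)\vartheta\|\ge\gamma\|\vartheta\|\qquad\text{for all }\vartheta\in\R^p, \label{exc}
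\end{equation}
whenever $(\theta,x(0))\in\K$ and $\sup\|d\|\le\delta_1$.
\end{lemma}

\begin{proof}
Take pairwise disjoint countable dense sets $S_i=\{s_{i1},s_{i2},\dots\}\subset(0,T)$, $i=1,\dots,n$, and define an input $v$ by
\begin{equation}
v_i(t)=u_i(t)+\frac{\eta}{\sqrt n}\sum_{j:\,s_{ij}\le t}2^{-j}. \label{probe}
\end{equation}
At a point of $S_i$, the component $v_i$ jumps and all other components are continuous. We use the following fact:
\begin{quote}
$(*)$ If $\alpha,\beta_1,\dots,\beta_n$ are continuous on $[0,T]$ and $\alpha+\sum_i\beta_iv_i=0$ almost everywhere, then they all vanish identically.
\end{quote}
Indeed, subtracting the one-sided limits at $s\in S_i$ gives $\beta_i(s)=0$. By density $\beta_i\equiv0$ for each $i$, and then $\alpha\equiv0$.

Fix $(\theta,x(0))\in\K$, and let $x$ be the solution with $\tau=v$ and $d=0$. Write the plant as $\ddot q=f(x)+M_\theta^{-1}(q)v$, where $f$ is analytic. Let $\mathcal I$ be the set of real analytic functions on $\R^{2n}$ that vanish on $x([0,T])$. We show that $\mathcal I=\{0\}$.

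For $\phi\in\mathcal I$, differentiation along $x$ gives
\[
\frac{\partial\phi}{\partial q}\dot q+\frac{\partial\phi}{\partial\dot q}f+\frac{\partial\phi}{\partial\dot q}M_\theta^{-1}v=0\quad\text{almost everywhere.}
\]
By $(*)$ and the invertibility of $M_\theta$, each $\partial\phi/\partial\dot q_i$ belongs to $\mathcal I$, and so does $\mathcal D\phi\triangleq(\partial\phi/\partial q)\dot q$. Thus $\mathcal I$ is invariant under $\partial/\partial\dot q_i$ and $\mathcal D$. It is then invariant under their commutator, which is $\partial/\partial q_i$. Consequently all derivatives of $\phi$ vanish at $x(0)$, and $\phi\equiv0$ by analyticity.

Suppose that $\Phi_x(0,t)\vartheta=0$ on $[0,T]$. Differentiation gives
\[
Y(q,\dot q,f(x))\vartheta+M_\vartheta M_\theta^{-1}v=0\quad\text{almost everywhere,}
\]
where $Y$ no longer depends on $t$. Applying $(*)$ to each row shows that the entries of $M_\vartheta M_\theta^{-1}$ and of $Y(q,\dot q,f(x))\vartheta$ lie in $\mathcal I$. They therefore vanish identically. Hence $M_\vartheta\equiv0$ and $Y\vartheta\equiv0$, so $\vartheta=0$ by Property~\ref{P4}.

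By Lemma~\ref{L1}(c) and \eqref{Phi}, the left side of \eqref{exc} is continuous in $(\theta,x(0),\vartheta)$. For the input $v$, it thus has a positive minimum $2\gamma$ on $\K\times\{\|\vartheta\|=1\}$. By Lemma~\ref{L1}(c) again, the minimum is at least $\gamma$ for all inputs uniformly close enough to $v$. Truncating the sums in \eqref{probe} at a large index and adding a small $d$ produces such an input.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T2}
Let Properties \ref{P1}--\ref{P4} hold and let $h\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For $\delta=0$, some controller with delay $h$ enforces \eqref{obj} for all $t\ge0$ and all $(\theta,x(0))\in\K$.
\item[(b)] For $d=0$, one integrable open loop torque $u:[0,h]\to\R^n$ enforces \eqref{obj} on $[0,h]$ for all $(\theta,x(0))\in\K$.
\item[(c)] For every sufficiently small $T>0$, there are a start-up torque $u_0$ and constants $\delta^*,c>0$ such that, for all $(\theta,x(0))\in\K$ and $\delta\le\delta^*$, the controller \eqref{fit}--\eqref{tau} keeps $z$ and $\tau$ uniformly bounded, enforces \eqref{obj} for all $t\ge0$, and gives
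\begin{equation}
\|\tilde\theta_k\|\le c\,\delta\quad(k\ge1),\qquad\|z(t)\|\le c\,\delta\quad(t\ge h+2T). \label{final}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). By \eqref{info}, a controller applies the same torque on $[0,h)$ to every member of $\K$, so (a) implies (b). Assume (b).

\emph{Choice of $T$ and $u_0$.} By compactness and Lemma~\ref{L1}(c), there is $\mu>0$ such that $u$ gives $|e_i|\le\Delta_i-5\mu$ on $[0,h]$ throughout $\K$. Continuous functions are dense in $\mathcal L_1$, so we may take $u$ continuous at the price of reducing the margin to $4\mu$. Extend $u$ continuously to $[0,h+1]$. By Lemma~\ref{L1}(a), there is $W$ such that $\|\dot e\|\le W$ on $[0,h+1]$, throughout $\K$, for every input within distance one of $u$ in the supremum norm. Take any $T\le1$ so small that
\[
2TW\le\mu,\qquad \Delta_i(t)\ge\Delta_i(h)-\mu\quad\text{for }t\in[h,h+2T]\text{ and all }i .
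\]
Let $u_0=u+w$, where $w$ is given by Lemma~\ref{L2} and is zero after $T$. Choose $\eta\le\frac12$, and then $\delta^*\le\min\{\frac12,\delta_1\}$, so small that $w$ and $d$ together change $q$ by at most $\mu$ on $[0,h]$. Then
\begin{equation}
|e_i|\le\Delta_i-3\mu\ \text{ on }[0,h],\qquad |e_i|\le\Delta_i(h)-3\mu+TW\ \text{ on }[h,t_1]. \label{start}
\end{equation}
In particular, \eqref{obj} holds on $[0,t_1]$.

\emph{Times $t\ge t_2$.} Apply Theorem~\ref{T1} with $R$ large enough for $\K$ and $u_0$, and decrease $\delta^*$ accordingly. This gives uniform boundedness and the estimates \eqref{past}--\eqref{err}. Since $T\le L$, \eqref{past} and \eqref{exc} give $\|\tilde\theta_k\|\le\kappa\delta/\gamma$ for every $k\ge1$. Hence $\rho_k\le c_0\kappa\delta/\gamma$, and \eqref{err} proves \eqref{final}. If $c\delta^*<\min_i\inf_t\Delta_i(t)$, then \eqref{obj} holds for $t\ge t_2=h+2T$.

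\emph{Times in $[t_1,t_2]$.} By \eqref{track}, $\|x-\xi_1\|\le c_3\delta$ on $I_1$ for a constant $c_3$. With \eqref{start}, the entries of $a_1$ and $b_1$ satisfy
\[
|a_{1,i}|\le\Delta_i(h)-3\mu+TW+c_3\delta,\qquad|b_{1,i}|\le W+c_3\delta .
\]
On $[0,1]$, both $(1-\sigma)^2(1+2\sigma)$ and $(1-\sigma)^2\sigma$ take values in $[0,1]$. So \eqref{plan} and \eqref{closed} give
\[
|e_i(t)|\le|a_{1,i}|+T|b_{1,i}|+c_3\delta\le\Delta_i(h)-2\mu+3c_3\delta .
\]
If $3c_3\delta^*<\mu$, this is less than $\Delta_i(h)-\mu\le\Delta_i(t)$. This proves (c).
\end{proof}

\begin{corollary}\label{C2}
Theorem~\ref{T2} remains true when only the delayed positions are measured, with error at most $\delta$. In (c), the record $y$ is then reconstructed from the positions, and $c\,\delta$ in \eqref{final} becomes $c\sqrt\delta$.
\end{corollary}

\begin{proof}
Only the implication from (b) to (c) needs attention. The preceding proofs use only that the record employed at step $k$ is within $\delta$ of $x$ on $[0,kT]$. They remain valid if a different record is used at each step. Let $\delta^*$ be as in Theorem~\ref{T2}(c), and let $A$ bound $\|\ddot q\|$ in all such runs with $\delta\le\delta^*$.

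At step $k$, among the curves on $[0,kT]$ whose derivative is $A$-Lipschitz, choose a curve $\hat q$ closest to the measured positions in the supremum norm. It exists by the Arzel\`a--Ascoli theorem. Use the record $y=(\hat q,\dot{\hat q})$.

If $\|\ddot q\|\le A$ on $[0,kT]$, then $q$ is a competitor, so $\|\hat q-q\|\le2\delta$. For $\delta=0$ the record is exact. For $0<\sqrt\delta\le T/2$, Taylor's formula with a forward or backward step $\sqrt\delta$ gives $\|\dot{\hat q}-\dot q\|\le(4+A)\sqrt\delta$. This is the familiar accuracy of robust differentiation \cite{levant}. Since $\delta\le1$, the record has error at most $\delta'=(6+A)\sqrt\delta$.

Take $\delta$ so small that $\delta'\le\delta^*$. Suppose that the records before step $k$ have error at most $\delta'$. Up to $t_k$, the run coincides with one that uses exact records from step $k$ on. Hence $\|\ddot q\|\le A$ on $[0,t_k]\supset[0,kT]$, and record $k$ also has error at most $\delta'$. By induction, Theorem~\ref{T2}(c) applies with $\delta'$ in place of $\delta$.
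\end{proof}

\begin{remark}
Condition (b) involves neither $q_d$ nor $\Delta_i$ after time $h$. For $h=0$ it reduces to $|e_i(0)|<\Delta_i(0)$, the initial condition required in \cite{gul20}. Suppose next that the arm starts at rest at a known $q_0$ where $G_\vartheta(q_0)$ is the same for all $\vartheta\in\Theta$, as for an arm in a horizontal plane. If $q_d=q_0$ on $[0,h]$, the constant holding torque satisfies (b). In this case arbitrarily narrow bounds can be enforced under an arbitrarily long delay.
\end{remark}

\begin{remark}
For one joint, condition (b) can be made explicit. Let $m\ddot q+g=\tau$ with $(m,g)\in[m_1,m_2]\times[g_1,g_2]$, $x(0)=0$, $q_d(0)=0$ and constant $\Delta$. Put $b(t)=(g_2-g_1)t^2/4$. Then (b) holds if and only if
\begin{equation}
\Delta>\max_{0\le t\le h}\ \max\Big\{\frac{b(t)}{m_1},\ \frac{(m_2-m_1)|q_d(t)|+2b(t)}{m_1+m_2}\Big\}. \label{one}
\end{equation}
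To see this, let $\ddot w=\tau-(g_1+g_2)/2$ with $w(0)=\dot w(0)=0$. The bound holds for all plants exactly when $|w-mq_d|<m\Delta-b$ for all $m$. By convexity it suffices to check $m=m_1$ and $m=m_2$. These two open intervals for $w(t)$ intersect for every $t\le h$ exactly when \eqref{one} holds. The midpoint of the intersection is then continuous and vanishes at $t=0$, so it can be approximated uniformly by a smooth $w$ with $w(0)=\dot w(0)=0$. For $q_d\equiv0$ and $g_1<g_2$, the admissible delays are therefore exactly $h<2\sqrt{m_1\Delta/(g_2-g_1)}$.
\end{remark}

For $\delta=0$ and $T\le h/2$, Theorem~\ref{T1} limits the violation of \eqref{obj} after time $2h$ to a total duration $p_0(h+3T)$. The last result shows that the limit $p_0h$, obtained as $T\to0$, cannot be lowered over the class of that theorem. It also shows that smoothness cannot replace analyticity in Theorem~\ref{T2}.

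\begin{proposition}\label{S}
Let $h>0$, $n=1$, $\Delta=1$, $x(0)=0$ and $\delta=0$.
\begin{enumerate}
\item[(i)] For each $p_0\ge1$ and $\eta\in(0,1)$ there is a model with Properties \ref{P1}--\ref{P3} and a time dependent load such that, with $q_d=0$, every controller with delay $h$ violates \eqref{obj}, for some $\theta\in\Theta$, on a subset of $[2h,\infty)$ of measure at least $(1-\eta)^2p_0h$.
\item[(ii)] There are a time-invariant $C^\infty$ model with Properties \ref{P1}--\ref{P3} and a reference for which statement (b) of Theorem~\ref{T2} holds and statement (a) fails.
\end{enumerate}
\end{proposition}

\begin{proof}
In both examples the inertia parameter is known and equals one.

(i) Consider $\ddot q+\sum_{j=1}^{p_0}\theta_jg_j(t)=\tau$. Each $g_j\ge0$ is continuous, has integral one, and is supported in $[s_j,s_j+\eta h/2]$, where $s_j=2jh$. Let $a=4/(\eta h)$, take an integer $\ell\ge1/\eta$, and let each $\theta_j$ range over $[0,\ell a]$.

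Fix a controller, and suppose that $\theta_1,\dots,\theta_{j-1}$ have been chosen. The $\ell$ plants with $\theta_j\in\{a,2a,\dots,\ell a\}$ have the same state up to $s_j$, so they receive the same torque up to $s_j+h$. On $[s_j+\eta h,s_j+h]$ their positions differ pairwise by at least $a\eta h/2=2$. At each such time, at most one of them satisfies \eqref{obj}. Hence one of them violates it there for a duration of at least $(1-1/\ell)(1-\eta)h\ge(1-\eta)^2h$. Choose this $\theta_j$ and continue. Later parameters do not affect this interval.

(ii) Consider $\ddot q+\theta g(q)=\tau$ with $\theta\in[0,16/h^2]$. Here $g$ is smooth, $0\le g\le1$, $g=0$ for $q\le1$, and $g=1$ for $q\ge2$. Let $q_d$ be smooth, with $q_d=0$ on $[0,h]$ and $q_d=3$ on $[3h/2,\infty)$. The torque $u=0$ satisfies (b).

Suppose that a controller enforces \eqref{obj} for both $\theta=0$ and $\theta=16/h^2$, with positions $q^0$ and $q^1$. Both stay below $1$ on $[0,h]$, so the two runs coincide there. They therefore receive the same torque on $[0,2h]$. On this interval $\ddot q^0-\ddot q^1=16g(q^1)/h^2\ge0$, and $g(q^1)=1$ on $[3h/2,2h]$ because $q^1>2$ there. Hence $q^0(2h)-q^1(2h)\ge2$. This is impossible when both errors have modulus less than one.
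\end{proof}

\begin{remark}
The results have costs that the controller of \cite{gul20} does not have. The torque is only piecewise continuous, and the first correction in \eqref{plan} can require a torque of order $T^{-2}$. The estimator stores past data and solves an optimization problem in each period. The tolerance $\delta^*$ in Theorem~\ref{T2} is positive, but it can be very small when the delay is long or the probe is short and weak. We give no numerical estimate of it.
\end{remark}

\section{Conclusions}

For rigid revolute manipulators with compact uncertainty, a known delay and no prescribed torque limit, position constrained tracking is possible exactly when it is possible in open loop during the first delay interval. In that case the proposed controller keeps the original error bounds, tracks exactly soon after that interval in the undisturbed case, and tolerates sufficiently small disturbances and noise. For models that are only smooth, it still achieves global finite time tracking in the undisturbed case, with at most one exceptional interval per uncertain parameter after start-up. Quantitative estimates of the noise tolerance, and the corresponding characterization under torque limits, are left for future work.

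\end{document}
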